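\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\gep}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\grp}{\mathbf f}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\subjclass}[1]{\bigskip\noindent\emph{2010 Mathematics Subject Classification:}\enspace#1\par}
\newcommand{\keywords}[1]{\noindent\emph{Keywords:}\enspace#1}

\numberwithin{equation}{section}

\begin{document}

\title{An elementary proof of Soravia's theorem\\ on small time local attainability of manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
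\maketitle

\begin{abstract}
A theorem of Soravia bounds by $C|x-x_o|^{1/k}$ the time that a nonlinear control system needs to reach a smooth manifold from a point $x$ close to a given point $x_o$ of it. The hypothesis is that finitely many switching trajectories of sufficiently regular vector fields leave $x_o$, at order at most $k$, in directions whose normal components positively span the normal space, with a variant at boundary points. We give a short proof that uses no fixed point argument. The control is found by minimizing a penalized distance over a cube of switching parameters. One argument covers a point, a manifold and a manifold with boundary, and it extends to closed targets whose limiting normals at $x_o$ each make an obtuse angle with one of the directions.
\end{abstract}

\subjclass{Primary 93B05; Secondary 49L20, 49J52.}
\keywords{Control theory, small time local attainability, minimum time function, penalization, H\"older regularity}

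\section{Introduction}

This paper is about the nonlinear control system
\begin{equation}\label{eqsystem}
\left\{\begin{array}{l}
\dot x_t=F(x_t,a_t),\\
x_0=x\in\R^n,
\end{array}\right.
\end{equation}
where $F:\R^n\times A\to\R^n$, and about the minimum time $T(x)$ needed to steer $x$ to a closed target $\cT$. The target is small time local attainable (STLA) at $x_o\in\cT$ when $T(x)\to0$ as $x\to x_o$. A quantitative form of this property is
\begin{equation}\label{eqest}
T(x)\leq C|x-x_o|^{1/\bar k},\qquad x\in B_\delta(x_o),
\end{equation}
for some $C,\delta>0$ and some integer $\bar k\geq1$.

Soravia \cite{so} proved (\ref{eqest}) for manifolds, possibly with boundary, from conditions of arbitrary order imposed at the single point $x_o$. Let $\cT=\{u=u(x_o)\}$ locally, with $u\in C^{\bar k}(\R^n;\R^h)$. One is given $m$ groups of vector fields of the system. Those of the $i$-th group are of class $C^{k_i-1}$, where $k_i\leq\bar k$, and following them in turn, each for a time $t$, takes $x_o$ to $x_o+t^{k_i}v_i+o(t^{k_i})$. The theorem says that (\ref{eqest}) holds if the vectors $Du(x_o)v_i$ positively span $\R^h$, and it has a variant for boundary points. These conditions are expressed through higher order Hamiltonians. Our aim is a simpler proof of this result, which is Theorem 4.7 of \cite{so}, together with its version for a point, Theorem 4.4. Both are contained in Theorem \ref{teomain} below.

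The proof in \cite{so} runs the groups one after the other, the $i$-th with $t=\tau_i^{1/k_i}$. Two comparison lemmas and two inductions on reference trajectories lead to a system of equations for $\tau\geq0$. The system is solved by a refinement of a lemma of Petrov, which combines the stability of positive bases under perturbation with Brouwer's fixed point theorem. Boundary points need a second version of that lemma, for whose proof the reader is sent to \cite{so92}.

We use the same controls but select $\tau$ differently. With $r=|x-x_o|$, we require every $\tau_i$ to be \emph{at least} $r$, even when the $i$-th group is of no help. On a cube $[r,Kr]^m$, Taylor's formula shows that increasing $\tau_i$ moves the end point with velocity close to $v_i$. This is false in general near $\tau_i=0$. We then minimize over the cube the violation of the constraints at the end point plus a small multiple of $\sum_i\tau_i$. If the minimizer missed the target, increasing one of the $\tau_i$ would lower the cost. Petrov's lemma in both versions, Brouwer's theorem and the reference trajectories are thus all removed. The price is to differentiate one Taylor expansion, and this needs no more regularity than is assumed in \cite{so}.

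Several ingredients come from earlier work. Positive bases as a first order condition for a point are due to Petrov \cite{pe}, and second order conditions for symmetric systems and manifolds with boundary are in \cite{so92}. The expansion of a product of flows belongs to the chronological calculus of Agrachev and Gamkrelidze \cite{ag}. Differentiating after the substitution $t=\tau^{1/k}$ is familiar from proofs of the Chow--Rashevski theorem, see \cite{je}. There the lower order terms vanish at every point, so that no lower bound on $\tau$ is needed. Our penalization is the compact, finite dimensional case of Ekeland's method \cite{ek}, which Frankowska \cite{fr} used for high order inverse function theorems and Az\'e and Corvellec \cite{ac} for error bounds. For local controllability of a control affine system at an equilibrium, a concise argument based on Brouwer's theorem is in \cite[Appendix A.3]{blm}, and Marbach \cite[Section 4]{ma} presents a time iteration in which each step brings the state closer to the point. Such an iteration does not carry over to manifolds under assumptions at $x_o$ only, see Example \ref{exshift}. Other higher order conditions for closed targets are given by Krastanov and Quincampoix \cite{kq} and by Le and Marigonda \cite{lm}. For the theorem on manifolds we know of no earlier proof besides that of \cite{so}.

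The paper is organized as follows. Section 2 contains the estimates for one group of vector fields. Section 3 contains the minimization and the proof of the theorem. Section 4, which the proof does not use, illustrates the role of the assumptions.

\section{Preliminaries and notations: asymptotic formulas}

As in \cite{so}, $A$ is a compact metric space, $F$ is continuous, and for some $R,L>0$
\begin{equation}\label{eqlip}
|F(x,a)-F(y,a)|\leq L|x-y|,\qquad x,y\in B_R(x_o),\ a\in A.
\end{equation}
Controls are measurable, and $T(x)\in[0,+\infty]$ is the infimum of the times at which a solution of (\ref{eqsystem}) lies in $\cT$. A vector field $f=F(\cdot,a)$ is called \emph{available}, and $e^{tf}y$ is its flow. We use the standard fact that $(t,y)\mapsto e^{tf}y$ is Lipschitz in a neighborhood of $(0,x_o)$ in $\R\times\R^n$, and is of class $C^q$ there if $f$ is, see \cite[Chapter V]{ha}.

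A \emph{group} is a finite sequence $\grp=(f_1,\dots,f_N)$ of available vector fields. Following each of them for a time $t\geq0$ steers $y$, in total time $Nt$, to
$$\Phi(t,y)=e^{tf_N}\cdots e^{tf_1}y.$$
For a scalar or vector valued function $\varphi$ let $H_f\varphi=D\varphi\,f$. The Hamiltonians of the group are
$$\cH_\grp^p\varphi=\sum_{\alpha_1+\dots+\alpha_N=p}\frac{p!}{\alpha_1!\cdots\alpha_N!}\,H_{f_1}^{\alpha_1}\cdots H_{f_N}^{\alpha_N}\varphi ,$$
written $(H_{f_1}\boxplus\dots\boxplus H_{f_N})^p\varphi$ in \cite{so}. We only need to know that they are Taylor coefficients. This is Proposition 2.6 of \cite{so}, and we recall the usual proof.

\begin{lem}\label{lemtaylor}
If $f_1,\dots,f_N$ are available and of class $C^{k-1}$, and $\varphi$ is of class $C^k$, then
$$\varphi(\Phi(t,x_o))=\sum_{p=0}^k\frac{t^p}{p!}\,\cH_\grp^p\varphi(x_o)+o(t^k)\qquad\hbox{as }t\to0.$$
\end{lem}
\begin{proof}
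Let $f$ be one of the fields and $\psi\in C^q$, $0\leq q\leq k$. For $p\leq q$ we have $H_f^p\psi\in C^{q-p}$ and $\frac{d^p}{dt^p}\psi(e^{tf}y)=H_f^p\psi(e^{tf}y)$. Hence, uniformly for $y$ near $x_o$,
$$\psi(e^{tf}y)=\sum_{p=0}^q\frac{t^p}{p!}H_f^p\psi(y)+o(t^q).$$
Apply this to $f_N$ with $\psi=\varphi$ and $q=k$, then to $f_{N-1}$ with each $\psi=H_{f_N}^p\varphi$ and $q=k-p$, and so on down to $f_1$. Collecting the powers of $t$ gives the formula.
\end{proof}

\begin{defin}\label{deforder}
Let $I(x)=x$. The group $\grp$ has \emph{order} $k\geq1$ and \emph{direction} $v\in\R^n$ at $x_o$ if its fields are of class $C^{k-1}$ and
\begin{equation}\label{eqorder}
\cH_\grp^pI(x_o)=0\quad\hbox{for }1\leq p<k,\qquad \cH_\grp^kI(x_o)=k!\,v.
\end{equation}
As in \cite{so}, we take $N=1$ when $k=1$.
\end{defin}

For such a group, Lemma \ref{lemtaylor} with $\varphi=I$ gives
\begin{equation}\label{eqmove}
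\Phi(t,x_o)=x_o+t^kv+o(t^k).
\end{equation}
The next lemma says that, in the variable $\tau=t^k$ and at distance $O(\tau)$ from $x_o$, the group behaves like the translation by $\tau v$, derivatives included.

\begin{lem}\label{lemkey}
Let $\grp$ have order $k$ and direction $v$ at $x_o=0$, and put $P(\tau,y)=\Phi(\tau^{1/k},y)$. Fix $M>0$. As $\tau\to0+$, uniformly for $|y|,|y'|\leq M\tau$,
\begin{itemize}
\item[(a)] $P(\tau,y)=y+\tau v+o(\tau)$,
\item[(b)] $\partial_\tau P(\tau,y)=v+o(1)$,
\item[(c)] $P(\tau,y')-P(\tau,y)=y'-y+|y'-y|\,o(1)$.
\end{itemize}
\end{lem}
\begin{proof}
Integrating the velocity along the trajectory gives $\Phi(t,y)=y+t\Psi(t,y)$, where
$$\Psi(t,y)=\sum_{j=1}^N\int_0^1f_j\big(e^{stf_j}e^{tf_{j-1}}\cdots e^{tf_1}y\big)\,ds$$
is Lipschitz and of class $C^{k-1}$ near $(0,0)$. The Lipschitz property gives (c). If $k=1$, then both $\Psi$ and $\partial_\tau P=f_1(P)$ tend to $f_1(0)=v$, which gives (a) and (b).

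Let $k\geq2$. By (\ref{eqmove}) we have $\Psi(t,0)=t^{k-1}v+o(t^{k-1})$. So the Taylor polynomial of degree $k-1$ of $\Psi$ at $(0,0)$ is $t^{k-1}v+G(t,y)$, with $G(t,0)\equiv0$. Its derivative in $t$ is the Taylor polynomial of degree $k-2$ of $\partial_t\Psi$. For $t=\tau^{1/k}$ and $|y|\leq Mt^k$, both $G$ and $\partial_tG$ are $O(|y|)=O(t^k)$, and $|(t,y)|=O(t)$. Taylor's formula therefore yields
$$\Psi(t,y)=t^{k-1}v+o(t^{k-1}),\qquad \partial_t\Psi(t,y)=(k-1)t^{k-2}v+o(t^{k-2}).$$
The first relation is (a). The two together give (b), since $\partial_\tau P=(\Psi+t\,\partial_t\Psi)/(kt^{k-1})$.
\end{proof}

\section{Small time local attainability of manifolds}

\subsection{Reaching the target by minimization}

Our first assumption does not involve the target.
\begin{itemize}
\item[(H1)] The groups $\grp_1,\dots,\grp_m$ have orders $k_1,\dots,k_m$ and directions $v_1,\dots,v_m$ at $x_o$. We put $\bar k=\max_ik_i$.
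\end{itemize}

\begin{prop}\label{propmin}
Assume (H1). Let $V\geq0$ be a Lipschitz function on an open neighborhood $U$ of $x_o$, with $V(x_o)=0$ and $\{V=0\}\subset\cT$. Suppose there is $c>0$ such that, for every $z\in U$ with $V(z)>0$, some index $i$ satisfies
\begin{equation}\label{eqdecrease}
V(z+sv_i)\leq V(z)-2cs\qquad\hbox{for all sufficiently small }s>0.
\end{equation}
Then (\ref{eqest}) holds for some $C,\delta>0$.
\end{prop}
\begin{proof}
Take $x_o=0$. Let $\ell>0$ be a Lipschitz constant of $V$, let $P_i$ be the map of Lemma \ref{lemkey} for the group $\grp_i$, and set
$$b=\sum_i|v_i|,\qquad K=2+\frac{\ell(2+b)}c,\qquad M=2+Kb.$$
Let $r=|x|>0$ be small. For $\tau$ in the cube $Q=[r,Kr]^m$ define
$$y_0(\tau)=x,\qquad y_i(\tau)=P_i(\tau_i,y_{i-1}(\tau)),\quad i=1,\dots,m.$$
Below, $o(\cdot)$ refers to $r\to0$ and is uniform in all the other variables. We have
\begin{equation}\label{eqposition}
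y_i(\tau)=x+\tau_1v_1+\dots+\tau_iv_i+o(r),\qquad\hbox{and so}\quad |y_i(\tau)|\leq Mr.
\end{equation}
Indeed, if this holds for $i-1$, then $|y_{i-1}|\leq Mr\leq M\tau_i$, and Lemma \ref{lemkey}(a) gives it for $i$. In particular Lemma \ref{lemkey} applies at every step, on the whole of $Q$.

Now replace $\tau$ by $\tau+se_i\in Q$, where $s>0$ and $e_i$ is the $i$-th coordinate vector. The point $y_{i-1}$ does not move. By (b) the point $y_i$ moves by $s(v_i+o(1))$, and by (c) so do $y_{i+1},\dots,y_m$. Hence, for all small $r$, we have $y_m(Q)\subset U$ and
\begin{equation}\label{eqincrement}
|y_m(\tau+se_i)-y_m(\tau)-sv_i|\leq\frac{cs}{2\ell}\qquad\hbox{whenever }s>0\hbox{ and }\tau,\ \tau+se_i\in Q.
\end{equation}

Let $\tau^*$ minimize over $Q$ the continuous function
$$J(\tau)=V(y_m(\tau))+c\sum_{i=1}^m(\tau_i-r),$$
and put $z=y_m(\tau^*)$. By (\ref{eqposition}), for small $r$ and every $i$,
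$$c(\tau_i^*-r)\leq J(\tau^*)\leq J(r,\dots,r)\leq\ell\,|y_m(r,\dots,r)|\leq\ell(2+b)r=c(K-2)r.$$
Thus $\tau_i^*<Kr$, and every coordinate of $\tau^*$ can be increased within $Q$. If $V(z)>0$, choose $i$ as in (\ref{eqdecrease}). For small $s>0$, (\ref{eqdecrease}) and (\ref{eqincrement}) give
$$J(\tau^*+se_i)-J(\tau^*)\leq-2cs+\frac{cs}2+cs<0,$$
which contradicts minimality. So $V(z)=0$ and $z\in\cT$. If $N_i$ is the number of fields in $\grp_i$ and $Kr\leq1$, we conclude that
\[T(x)\leq\sum_iN_i(\tau_i^*)^{1/k_i}\leq\Big(\sum_iN_i\Big)(Kr)^{1/\bar k}.\qedhere\]
\end{proof}

\subsection{Points, manifolds and manifolds with boundary}

Let $u:\R^n\to\R^h$ and $u_{h+1}:\R^n\to\R$. We suppose that, near $x_o$, the target has one of the forms
\begin{align}
\cT&=\{x:u(x)=u(x_o)\},\label{eqinterior}\\
\cT&=\{x:u(x)=u(x_o),\ u_{h+1}(x)\geq u_{h+1}(x_o)\}.\label{eqboundary}
\end{align}
A point is the case $u=I$ of (\ref{eqinterior}). We put $w=u$ in case (\ref{eqinterior}) and $w=(u,u_{h+1})$ in case (\ref{eqboundary}). Given (H1) and $w\in C^{\bar k}$, let
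$$W_i=\frac1{k_i!}\,\cH_{\grp_i}^{k_i}w(x_o),\qquad i=1,\dots,m.$$
We write $W_i=A_i^o\in\R^h$ in the first case and $W_i=(A_i^o,s_i)\in\R^h\times\R$ in the second.
\begin{itemize}
\item[(H2)] In case (\ref{eqinterior}), every $p\in\R^h$ equals $\sum_i\lambda_iA_i^o$ for some $\lambda_i\geq0$, that is, the $A_i^o$ are a positive basis. In case (\ref{eqboundary}), for every $p\in\R^h$ and $\rho\geq0$ there are $\lambda_i\geq0$ with $\sum_i\lambda_iA_i^o=p$ and $\sum_i\lambda_is_i\geq\rho$.
\end{itemize}

These conditions are among the hypotheses of \cite[Theorem 4.7]{so}. The regularity is that of assumption (B1) there, the vanishing condition in (\ref{eqorder}) is the additional requirement made in that theorem, and (H2) is (B2) without the rank conditions. For $u=I$ they follow from assumptions (A1) and (A2) of \cite[Theorem 4.4]{so}.

\begin{thm}[Soravia]\label{teomain}
Let the closed set $\cT$ be given near $x_o$ by (\ref{eqinterior}) or (\ref{eqboundary}). Assume (\ref{eqlip}), (H1), $w\in C^{\bar k}$ and (H2).
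\begin{itemize}
\item[(i)] Estimate (\ref{eqest}) holds for some $C,\delta>0$. In particular $\cT$ is STLA at $x_o$.
\item[(ii)] Suppose in addition that the estimate is uniform near $x_o$, namely that for some $C,\delta>0$
\begin{equation}\label{equniform}
T(x)\leq C|x-\hat x|^{1/\bar k}\qquad\hbox{for all }\hat x\in\cT\cap B_\delta(x_o),\ x\in B_\delta(\hat x).
\end{equation}
Then $T(x)\leq C\,d(x,\cT)^{1/\bar k}$ on $B_{\delta/2}(x_o)$, where $d(\cdot,\cT)$ is the distance from $\cT$.
\item[(iii)] If these assumptions, including (\ref{equniform}), hold at every $x_o\in\cT$ with a common $\bar k$, and (\ref{eqlip}) holds on all of $\R^n$, then $\{T<+\infty\}$ is open and $T$ is locally $1/\bar k$-H\"older continuous on it.
\end{itemize}
\end{thm}
\begin{proof}
(i) We may assume $w(x_o)=0$. By (\ref{eqmove}), the end point map $\Phi_i$ of $\grp_i$ satisfies $w(\Phi_i(t,x_o))=t^{k_i}Dw(x_o)v_i+o(t^{k_i})$. Comparing with Lemma \ref{lemtaylor} we find
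\begin{equation}\label{eqcolumns}
W_i=Dw(x_o)v_i.
\end{equation}
In case (\ref{eqinterior}) let $g=u$ and let $\Sigma$ be the unit sphere of $\R^h$. In case (\ref{eqboundary}) let $g=(u,\min\{u_{h+1},0\})$ and let $\Sigma$ be the set of unit vectors $\xi\in\R^{h+1}$ with $\xi_{h+1}\leq0$. Near $x_o$, the function $V=|g|$ is Lipschitz and vanishes exactly on $\cT$. Its square is of class $C^1$, and at any point where $V(z)>0$
$$DV(z)v=\xi\cdot Dw(z)v,\qquad\hbox{with }\xi=g(z)/|g(z)|\in\Sigma.$$

Given any $\xi\in\Sigma$, apply (H2) with $p=-\xi$, respectively with $(p,\rho)=-\xi$. We get $\lambda_i\geq0$ such that $\sum_i\lambda_i\,\xi\cdot W_i\leq-1$, so $\min_i\xi\cdot W_i<0$. As $\Sigma$ is compact, there is $c>0$ with $\min_i\xi\cdot W_i\leq-4c$ on $\Sigma$. By (\ref{eqcolumns}) and the continuity of $Dw$, it follows that $\min_iDV(z)v_i\leq-3c$ for all $z$ near $x_o$ with $V(z)>0$. This implies (\ref{eqdecrease}), and Proposition \ref{propmin} applies.

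(ii) Let $x\in B_{\delta/2}(x_o)$ and let $\hat x$ be a nearest point to $x$ in $\cT$. Then $|x-\hat x|\leq|x-x_o|$ and $|\hat x-x_o|\leq2|x-x_o|$, so we can use (\ref{equniform}).

(iii) This step is standard, see \cite[Lemma 3.5]{bfs}. Let $T(z)<S<+\infty$. Up to time $S$, the trajectories starting in $B_1(z)$ stay in a compact set $D$. By (\ref{equniform}) and a finite covering of $D\cap\cT$, there are $C,\eta>0$ such that $T(y)\leq C|y-\hat x|^{1/\bar k}$ whenever $\hat x\in D\cap\cT$ and $|y-\hat x|\leq\eta$. Take $0<\gep\leq1$ with $2\gep e^{LS}\leq\eta$, and $x,x'\in B_\gep(z)$ with $T(x)<S$. By Gronwall's inequality, a control that steers $x$ to $\hat x\in\cT$ in a time less than $S$ steers $x'$ to within $e^{LS}|x-x'|$ of $\hat x$. Hence
$$T(x')\leq T(x)+C\big(e^{LS}|x-x'|\big)^{1/\bar k}.$$
The choice $x=z$ shows that $T<S$ on $B_\gep(z)$ if $\gep$ is small. The inequality then holds for all $x,x'\in B_\gep(z)$.
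\end{proof}

\begin{rem}
Condition (\ref{equniform}) is automatic if the same groups keep the same orders at all points $\hat x\in\cT$ near $x_o$. Their directions depend continuously on $\hat x$, so (\ref{eqdecrease}) holds for them with the same $V$ and with $c/2$ in place of $c$. The Taylor remainders of $\Psi$ and $\partial_t\Psi$ in Lemma \ref{lemkey} are uniform in the base point. Therefore the proof of Proposition \ref{propmin} at $\hat x$ gives constants independent of $\hat x$. When the groups vary with the point, (\ref{equniform}) cannot be omitted from (iii), see Example \ref{exuniform}.
\end{rem}

\begin{rem}
Targets $\{u\leq u(x_o)\}$ with a scalar $u\in C^k$ are treated separately in \cite[Theorem 3.1]{so}, by a direct argument that we have no reason to change. If one group of $C^{k-1}$ fields has $\cH_\grp^pu(x_o)=0$ for $1\leq p<k$ and $\cH_\grp^ku(x_o)<0$, then Lemma \ref{lemtaylor} gives $u(\Phi(t,x))\leq u(x_o)-ct^k+C|x-x_o|$ for small $t\geq0$ and some $c,C>0$. It suffices to take $t^k=C|x-x_o|/c$.
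\end{rem}

Proposition \ref{propmin} asks for no smoothness of the target, and this gives an extension. A \emph{limiting unit normal} to $\cT$ at $x_o$ is a limit of vectors $(z_j-p_j)/|z_j-p_j|$, where $z_j\notin\cT$, $z_j\to x_o$, and $p_j$ is a nearest point to $z_j$ in $\cT$.

\begin{cor}
Let $\cT$ be any closed set, let $x_o\in\cT$, and assume (\ref{eqlip}) and (H1). If $\min_i\nu\cdot v_i<0$ for every limiting unit normal $\nu$ at $x_o$, then (\ref{eqest}) holds.
\end{cor}
\begin{proof}
There is $c>0$ such that $\min_iv_i\cdot(z-p)/|z-p|\leq-3c$ for every $z\notin\cT$ near $x_o$ and every nearest point $p$. Otherwise we could extract a limiting unit normal with $\min_i\nu\cdot v_i\geq0$. For the minimizing index, $V=d(\cdot,\cT)$ satisfies $V(z+sv_i)\leq|z-p+sv_i|\leq V(z)-3cs+o(s)$, which gives (\ref{eqdecrease}).
\end{proof}

\section{Examples}

In this section subscripts on points denote coordinates.

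\begin{exa}\label{exshift} (The lower bound on $\tau$.)
In $\R^2$ let $\cT=\{x_2=0\}$ and $g_\pm(x)=(\pm1,x_1)$. The groups $(g_+,g_-)$ and $(g_-,g_+)$ have order $2$ and directions $(0,\pm1)$ at the origin, so Theorem \ref{teomain}(i) applies. Explicitly,
$$P_\pm(\tau,y)=\big(y_1,\ y_2\pm\tau+2y_1\sqrt\tau\big),\qquad\partial_\tau P_\pm(\tau,y)=\big(0,\ \pm1+y_1/\sqrt\tau\big).$$
The derivative is close to $(0,\pm1)$ when $|y|\leq M\tau$ and $\tau$ is small, but it is unbounded as $\tau\to0$ with $y_1\neq0$ fixed. Moreover, if $y_1,y_2>0$, both groups increase the distance from the target for all $0<\tau<4y_1^2$, however small $y_2$ is. So an iteration with $\tau$ comparable to the current distance fails.
\end{exa}

\begin{exa}\label{exuniform} (Uniformity in the H\"older statement.)
Add to the previous system the two fields $f_\pm(x)=(0,\pm x_1^2/(1+x_1^2))$. All four fields are globally Lipschitz. At every point of $\cT$ other than the origin, $f_+$ and $f_-$ satisfy (H1) and (H2) with order $1$. Thus (H1) and (H2) hold on the whole target, with orders at most $2$. A trajectory starting at $(\gep,\gep^3)$, $\gep>0$, has $0\leq x_1\leq2\gep$ up to time $\gep$, and hence $\dot x_2\geq-4\gep^2$. Therefore $T(\gep,\gep^3)\geq\gep/4$, while $T(\gep,0)=0$, and $T$ is not $1/2$-H\"older continuous near the origin. The assumptions in the last sentence of \cite[Theorem 4.7]{so} must then be read as including the uniformity required in the sentence before it, as we did in (iii).
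\end{exa}

\begin{exa} (The condition on the identity.)
One cannot replace $I$ by $u$ in the vanishing condition in (\ref{eqorder}), which confirms a doubt expressed in \cite[Remark 4.8]{so}. In $\R^4$ take the three constant fields $e_1,e_2,e_3$ and $\cT=\{u=0\}$, where
$$u(x)=\big(x_4+x_1^2-x_2^2,\ x_3-(x_1-x_2)^2\big).$$
Then $Du(0)$ has rank $2$, and
$$u(te_1)=t^2(1,-1),\qquad u(te_2)=t^2(-1,-1),\qquad u(te_3)=t(0,1).$$
The three coefficients are a positive basis of $\R^2$. However, a trajectory starting at $\gep e_3$, $\gep>0$, satisfies $x_1,x_2\geq0$, $x_3\geq\gep$ and $x_4=0$. Along it, $u_1=0$ forces $x_1=x_2$ and then $u_2\geq\gep$. The target is never reached.
\end{exa}

\end{document}
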